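# Near-Optimal Power Control and Scheduling in Polynomial Time for Real-Time and Non-Real-Time Data with Multi-Slot Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fading downlink with peak and average power limits, in which real-time (RT) users require given delivery ratios and the throughput of non-real-time (NRT) users is maximized. Ewaisha and Tepedelenlioğlu solved this problem when every RT packet expires in its arrival slot. We give each RT user its own deadline of any length, so that lifetimes overlap and the channels change during them. Arrivals and gains are independent across users and slots, with unknown distributions. Fix the radio constants and $\epsilon>0$, and suppose the delivery ratios are feasible with margin $\epsilon$. For finite-state channels, our algorithm meets every constraint and comes within $\epsilon+cN_{\rm NR}D/B_{\max}$ of the optimal throughput. Here $c$ is a constant, $N_{\rm NR}$ the number of NRT users, $D$ the longest deadline and $B_{\max}$ the admission threshold. Its start-up time is polynomial in the number of users, the deadlines and the inverse RT arrival rates. Its work per slot is linear in the number of users, plus a logarithmic term. For bounded continuous fading the same holds with peak power $(1+\epsilon)P_{\max}$.

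## I. Introduction

The delay budget of an audio or video packet usually spans many scheduling slots. A base station (BS) can use this time to wait for a good channel, which saves power and raises the delivery ratio. If a channel is on with probability $p$, sending packets only in their arrival slot delivers at most a fraction $p$ of them. In a lightly loaded system, a deadline of $D$ slots allows nearly $1-(1-p)^D$. Waiting also makes scheduling harder, because the state becomes the set of pending packets. The number of states is exponential even with on-off channels and one packet per slot.

Optimal low-complexity policies are known mainly for traffic that is synchronized in frames [2], [3]. Without frames, largest-deficit-first guarantees half of the feasible region in a single cell without fading [4]. Randomization raises this to $1-1/e$ [5], and gives slightly more than $1/2$ under general fading [6]. The results of [5], [6] allow Markov inputs, which ours do not. In [7] the region for general traffic patterns is described by a Markov decision process of exponential size. Decomposition methods become optimal as the number of packets per slot grows [8], [9]. Power control with multi-slot deadlines is treated in [10] through a surrogate for the drop rate.

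The closest work is that of Ewaisha and Tepedelenlioğlu [1]. Their Theorems 3 and 7 state that, with one-slot deadlines, a Lyapunov algorithm meets all constraints and loses $O(1/B_{\max})$ in NRT throughput. Their argument needs the RT problem to separate across slots, which fails for longer deadlines. For independent inputs, fixed radio constants and fixed $\epsilon$, we prove the following.

- For finite-state channels, arbitrary deadlines and ratios feasible with margin $\epsilon$, a polynomial-time algorithm meets all constraints without knowing the statistics. It loses at most $\epsilon+cN_{\rm NR}D/B_{\max}$ against the best causal policy (Theorem 2). A slot may carry as little as one packet, and good channel states may be arbitrarily rare.
- The same holds for all bounded fading distributions if the peak power may be exceeded by a factor $1+\epsilon$ (Theorem 3).
- For finite-state channels with known statistics, feasibility of the ratios can be decided to within $\epsilon$ in polynomial time (Corollary 1).

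We know of no earlier approximation scheme for this model. Its constants are very large, so it is a complexity result and we report no simulations. For one-slot deadlines, [1] needs no margin and has no $\epsilon$ loss, and in that respect remains sharper.

Several tools are borrowed. Treating small parts of a system exactly and large parts as a fluid underlies the approximation schemes for online selection and matching queues in [11], [12]. We separate scales by the shifting method [13], round a linear program down a tree as in [14], and use the equivalence of optimization and separation [15]. The new steps handle unboundedly many deadline scales together. They include a pool of transmission opportunities shared by all scales.

Sections II and III give the model and the problem. Section IV develops the algorithm and proves the main theorem. Section V covers continuous fading, Section VI the capacity region, and Section VII concludes.

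## II. System Model

We use the model of [1], apart from the deadlines. Slots last $T$ seconds, and the $N$ users form an RT set $\mathcal N_{\rm R}$ and an NRT set $\mathcal N_{\rm NR}$ of size $N_{\rm NR}$. The gain $\gamma_i(k)\in[0,\gamma_{\max}]$ of user $i$ is identically distributed over slots $k$, with a distribution that depends on $i$. Until Section V, gains lie in a finite set $\mathcal M$ of $J$ *levels*, and $p_{ig}=\Pr\{\gamma_i(k)=g\}$. The on-off model is $\mathcal M=\{0,1\}$.

### A. Packet Arrival Model

In each slot an $L$-bit packet arrives for user $i$ with probability $\lambda_i$. All arrivals and gains are mutually independent, and the BS sees those of a slot at its start. An RT packet arriving in slot $k$ can be sent only in slots $k,\dots,k+D_i-1$. We put $D=\max_iD_i$, so that [1] is the case $D=1$.

Let $r_i(k)$ indicate that an arriving NRT packet is admitted. If NRT user $i$ is offered $\mu_i(k)$ seconds at rate $R_i(k)$, its queue, initially empty, obeys
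$$Q_i(k+1)=\big(Q_i(k)+Lr_i(k)-\mu_i(k)R_i(k)\big)^+.$$

### B. Service Model

The transmissions of a slot are sequential and last at most $T$ seconds in total. Each has a power $P\le P_{\max}$ and rate $\log(1+P\gamma_i(k))$. An RT packet is sent whole within one slot, and several packets of one user may share a slot. The *power of a slot* is its energy divided by $T$. A slot carries at most
$$m=\lceil T\log(1+P_{\max}\gamma_{\max})/L\rceil$$
packets.

## III. Problem Formulation

Let $d_i(k)$ count the packets delivered to RT user $i$ in slot $k$, and let $P(k)$ be the power of that slot. Put $\bar R_i=\liminf_KK^{-1}\sum_{k<K}\mathbb E r_i(k)$. The problem is
$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_{i\in\mathcal N_{\rm NR}}\bar R_i\\
\text{subject to }\ &\textstyle\limsup_k\mathbb EQ_i(k)<\infty, && i\in\mathcal N_{\rm NR},\\
&\textstyle\liminf_KK^{-1}\sum_{k<K}\mathbb E d_i(k)\ge q_i\lambda_i, && i\in\mathcal N_{\rm R},\\
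&\textstyle\limsup_KK^{-1}\sum_{k<K}\mathbb EP(k)\le P_{\rm avg}.
\end{aligned}\tag{1}
$$
Its value $R^*$ is the supremum over all causal policies, including those with known statistics and unlimited buffers and computation.

The *radio constants* $L,T,P_{\max},P_{\rm avg},\gamma_{\max}$ and $\mathcal M$ are fixed, and $O(\cdot)$ hides only these. The BS knows an integer $n\ge2$ that bounds $N$, $D$ and $1/\lambda_i$ for all RT users. In per-slot costs, an arithmetic step, a table look-up and a random draw each count as one operation.

**Definition 1.** A policy for a finite horizon, started with no RT packets, *attains* $(q,\bar P,V)$ if its expected per-slot averages satisfy three conditions:

- RT user $i$ receives at least $q_i\lambda_i$ packets.
- The power is at most $\bar P$.
- $\sum_{i\in\mathcal N_{\rm NR}}\min(\lambda_i,s_i)\ge V$, where $s_i$ is the service offered to user $i$, in packets.

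## IV. Proposed Algorithm for Finite-State Channels

We first sort the users by time scale. We then show that every policy can be imitated by a *script* drawn in advance, compute a good distribution over scripts, and show how to execute one.

Let $\delta$ be small, with $1/\delta$ a power of two, and put $K_0=\delta^{-7}$ and $C=\delta^{-15}$. Choose powers of two
$$A,\qquad \kappa=A/\delta,\qquad K_1,\qquad M,\qquad b$$
in this order. Each of $A,K_1,M,b$ is taken sufficiently large in terms of its predecessors, $\delta$ and the radio constants. The letter $c$ denotes constants that depend only on $\delta$ and the radio constants. Until Theorem 2 the probabilities are known rationals, and targets $q,\bar P$ are given.

### A. Separating the Time Scales

**Formats.** A *format* describes a slot without naming users. It lists at most $m$ RT positions that fit in the slot, and at most one NRT position that takes the remaining time. Each position has a level and a power that is a multiple of $\delta P_{\max}$. A position may be left *void*, and is then still charged for. We round the power of a format up, and its NRT service down, to multiples of $\delta$.

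**Tiers.** Drop the RT users with $q_i<\delta$, and round the other $q_i$ down to multiples of $\delta$. If their total arrival rate exceeds $m/\delta$, the targets are unattainable and we report failure.

Let $F_i$ be the power of two in $[D_i/\delta,2D_i/\delta)$. For a *shift* $h\in\{1,\dots,1/\delta\}$ put $W_j=b^{h+j/\delta}$, $j\ge0$. User $i$ is

- *short* if $F_i\le W_0$;
- *long*, of *tier* $j\ge1$, if $bW_{j-1}<F_i\le W_j$;
- *ignored* otherwise, which happens for at most one shift.

Let $t$ be the least index with $W_t\ge\max_iF_i$. Then $W_t\le cD$ and $t\le c\log n$.

We divide $[0,W_t)$ into *$j$-intervals* of length $W_j$, and call the $0$-intervals *blocks*. For each long user we also divide it into *frames* of length $F_i$. Only the first $mW_0/\delta^2$ short packets of a block are kept, and only until the block ends.

**Long users.** Put $\nu_i=\lambda_iF_i$. If $\nu_i\ge A$, the user is *dense*, $\kappa_i=\nu_i$, and each of its frames has $K_0$ equal *phases*. Otherwise it is *sparse*, $\kappa_i=\kappa$, and each frame has $K_1$ phases. Let $\ell_i$ be the phase length, and put
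$$w_i=\delta^3F_i,\qquad D_i'=w_i(\lfloor D_i/w_i\rfloor-3)\ge(1-8\delta^2)D_i.$$
A packet that arrives in phase $r'$ is *eligible* in the phases $r$ of the same frame with $1\le r-r'\le1+D_i'/\ell_i$. It is on time if sent at most $w_i$ slots after such a phase, since $D_i'+2\ell_i+w_i\le D_i$.

A level that can carry an RT packet is *usable*. A usable level is *abundant* for $i$ if $p_{ig}F_i\ge C\kappa_i$, and *scarce* otherwise. The *signal* of $i$ in a slot is its level if that is scarce, and is blank otherwise.

**Classes.** We standardize the sparse users in four steps. A *clone* is an independent simulated copy of a user.

1. Blank signals at random so that each scarce $p_{ig}F_i$ is rounded down to a multiple of $\delta$. A user's *type* consists of $F_i$, $D_i'$, $q_i$, its abundant levels and its signal distribution.
2. Within each type, group the users with $\nu_i<\delta$ into *bundles* with total $\nu$ in $[\delta,2\delta)$. Complete the last bundle with clones of one member. A bundle acts as one user. When members have arrivals, it takes one of them, by a fixed order of the members. It shows the channel of the owner of its latest packet, so an earlier packet is then *overtaken* and cannot be delivered.
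3. Discard arrivals at random so that each $\nu_i$ is rounded down to a multiple of $\delta^2$. Now $\delta/2\le\nu_i<A$. Users with the same type and $\nu_i$ form a *class*.
4. Add clones until each nonempty class has at least $M$ members.

The number of classes per frame length is bounded independently of $b$. Long frame lengths are powers of two above $b$, so the clones have total arrival rate at most $\delta$ when $b$ is large.

An *entity* $e$ is a class or a dense user. It has $N_e$ members, with common parameters $F_e,\kappa_e,q_e$, and $\nu_e=\sum_{i\in e}\nu_i$. In both cases
$$N_e\kappa_e\le2\kappa\nu_e/\delta.\tag{2}$$

### B. Replacing Policies by Scripts

A long user's packet is either sent *directly* at a scarce level, or released at the end of a phase as a *job* for an abundant level.

**Plans.** A plan says what an entity should do in one frame. Its *value* is the number of packets that it sends or releases.

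For a dense user, a plan consists of numbers $f(r',r,g)\ge0$, for $r$ eligible after $r'$, with
$$\textstyle\sum_{r,g}f(r',r,g)\le\lambda_i\ell_i\quad\text{for every }r'.$$
Here $g$ is an abundant level, or $*$ for direct transmission.

A class member keeps its first $\kappa$ arrivals in a frame and numbers them. Its *history* lists, for each phase, the set $U$ of at most $m$ packets sent directly, the number $a$ of arrivals kept, and the set released for each abundant level. All these sets are disjoint and consist of eligible packets.

A class plan is a nonnegative integer vector $\alpha$, indexed by histories, with sum $N_e$. Every entry except that of the empty history is a multiple of $\lfloor N_e/M\rfloor$. A class therefore has at most $c$ plans.

For a *prefix* $\xi$ made of whole phases, $\alpha(\xi)$, $\alpha(\xi,U)$ and $\alpha(\xi,U,a)$ count the histories that begin in the indicated way. Let $\pi(a\mid\xi)$ be the probability that a member with prefix $\xi$ keeps $a$ arrivals in the next phase.

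**Block rules.** During phase $r$, a class has $\alpha(\xi)$ *roles* for each prefix $\xi$ of $r-1$ phases. A dense user is a single role. A *block rule* is a causal randomized policy for one block. It observes only the arrivals and levels of short users, the levels of NRT users, and the signals of the roles.

In each slot it chooses a format, and it may give the NRT position to an NRT user at that level. Each RT position is void or is used in one of three ways:

- for a pending short packet whose user is at that level;
- as part of a *grant* to a role whose signal is that level;
- as a *token*, which has no user attached.

A role gets at most one grant per slot. A grant of $u$ positions to a class role names a set $U$ of $u$ packets that are eligible and unused under $\xi$.

The *outcome* of a block is a vector. It records each short user's deliveries, each NRT user's service, the power, the tokens of each level, the positions granted to each dense user, and each class's number of grants $(\xi,U)$. For given roles, the mean outcomes form a polytope, because there are finitely many deterministic rules.

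**Scripts.** A script assigns a plan to every frame of every entity, and a block rule to every block. Let $G_r$ count the positions granted to a dense user in phase $r$, and $G(\xi,U)$ the grants $(\xi,U)$ to a class in a frame. Let $\tau_g(S)$ count the level-$g$ tokens in a set $S$ of slots. A bar denotes the corresponding sum of mean outcomes.

The *error* of a dense user in a frame is
$$\sum_r\Big(\sum_{r'}f(r',r,*)-\bar G_r\Big)^+,\tag{3}$$
and that of a class is
$$\kappa\sum_{\xi,\,U\ne\emptyset}|\alpha(\xi,U)-\bar G(\xi,U)|+\kappa\sum_{\xi,U,a}|\alpha(\xi,U,a)-\pi(a\mid\xi)\alpha(\xi,U)|.\tag{4}$$
Split each frame of length $F$ into $K_0$ equal *sections* $S$. Let $v_g(S)$ count the level-$g$ jobs planned, in phases inside $S$, by all entities with $F_e\le F$. The frame's *token error* at a usable level $g$ is
$$\sum_S\big(v_g(S)+\delta|S|-\bar\tau_g(S)\big)^+.\tag{5}$$

**Definition 2.** A random script is *$c_0$-good* if the following hold in expectation, averaged over frames or slots.

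- Each entity has value at least $(q_e-c_0\delta)\nu_e$ and error at most $c_0\delta\nu_e$.
- For each frame length $F$ in use and each usable $g$, the token error is at most $c_0\delta^7F$.
- The mean outcomes give each short user at least $(q_i-c_0\delta)\lambda_i$ packets per slot, with power at most $\bar P+c_0\delta$.

Its *throughput* is $\sum_i\min(\lambda_i,s_i)$, where $s_i$ is the expected NRT service per slot.

Call a class member's non-blank signal a *repeat* if it is not the member's first in the phase.

**Lemma 1.** *Suppose each block is run by a block rule, where the rule and the assignment of roles may depend on the past. Then, in every frame, each of*
$$\sum_r|G_r-\bar G_r|,\qquad \kappa\sum_{\xi,U\neq\emptyset}|G(\xi,U)-\bar G(\xi,U)|,\qquad\kappa\cdot(\text{number of repeats})$$
*has mean at most $\delta\nu_e$ for the entity concerned. Also $\mathbb E\sum_S|\tau_g(S)-\bar\tau_g(S)|\le\delta^7F$.*

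*Proof.* An entity has on average at most $\sigma_e=JCN_e\kappa_e$ non-blank signals per frame. Their number in one block is a sum of independent indicators with mean $x\le\sigma_eW_0/F_e$, so its second moment is at most $x+x^2$. The deviations of different blocks are martingale differences, and $F_e/W_0>b$. Hence each grant count satisfies
$$\mathbb E|G-\bar G|\le m\sqrt{\sigma_e}+m\sigma_e/\sqrt b.$$
A dense user has $K_0$ counts and $\sigma_e=JC\nu_e$ with $\nu_e\ge A$, so large $A$ and $b$ suffice. For a class, the number of counts is bounded before $M$ is chosen, $N_e\ge M$ and $\nu_e\ge\delta N_e/2$. So large $M$ and $b$ suffice.

Counting pairs of slots bounds the mean number of repeats by $N_e(JC\kappa)^2/K_1$, which is small enough for large $K_1$. Finally, $\mathbb E|\tau_g(S)-\bar\tau_g(S)|\le m\sqrt{W_0F}\le mF/\sqrt b$. ∎

**Lemma 2.** *There is $c_0=O(1)$ with the following property. If some policy attains $(q,\bar P,V)$, then for every shift there is a $c_0$-good random script with throughput at least $V-O(\delta)$.*

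*Proof.* See Appendix A.

### C. Efficient Computation of a Script

**Lemma 3.** *In time polynomial in $n$ and the input length, one can either certify that no $c_0$-good random script exists, or compute a $(c_0+1)$-good one whose throughput is at least that of every $c_0$-good one. The computed script can be drawn as time passes, and its rules run, with $c(N+\log n)$ operations per slot.*

*Proof.* See Appendix B.

### D. Executing a Script

The BS draws a script independently of the inputs and runs its block rules. The long users act as follows.

**Dense users.** At the end of phase $r'$, the user earmarks $\lfloor f(r',r,g)\rfloor$ of that phase's arrivals for each $(r,g)$, for as long as they last. Packets earmarked $(r,*)$ use the grants of phase $r$. Packets earmarked $(r,g)$, with $g$ abundant, are released at the end of phase $r$.

**Classes.** Each member carries a prefix $\xi$, which gives its role. It accepts its first grant $U$ of the phase, with $U=\emptyset$ if there is none, and keeps $a$ arrivals.

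At the end of the phase, the plan's next prefixes are handed out with their multiplicities. We choose uniformly among the assignments that give the most members an extension of their own $(\xi,U,a)$. The remaining members become *spoiled*. They go on playing their roles, but send and release nothing more in this frame. Unspoiled members release the jobs named in their new prefixes.

**The token pool.** In every slot, each long user tosses a coin with head probability $\delta$. On tails, it shows its true signal. On heads, it shows an independent simulated signal, and any direct transmission is counted as sent but is lost. Also on heads, if its true level $g$ is abundant, it becomes *ready* at $g$ with probability $C\kappa_i/(F_ip_{ig})$. A bundle uses the $p_{ig}$ of its current owner. Thus user $i$ is ready at each abundant level with probability exactly
$$\beta_i=\delta C\kappa_i/F_i,$$
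independently of the signal shown.

Level-$g$ tokens are offered to the users in a fixed order of nondecreasing frame length. Each user that is ready at $g$ and has a level-$g$ job takes one token, while tokens last. A job is dropped after $w_i$ slots or at the end of its frame. Overtaken packets are processed like the others, but are lost.

**Lemma 4.** *Executing an $O(1)$-good random script gives each RT user that is not ignored at least $(q_i-O(\delta))\lambda_i$ timely packets per slot. The power is at most $\bar P+O(\delta)$, and each NRT user is offered at least its scripted service.*

*Proof.* See Appendix C.

### E. Optimality of the Proposed Algorithm

**Theorem 1.** *Fix the radio constants and $\eta>0$, and let the statistics be known. A procedure polynomial in $n$ and the input length either fails or returns a policy of horizon $W\le cD$ that attains $(q-\eta,\bar P+\eta,V')$ for some $V'$. If any policy attains $(q,\bar P,V)$, it does not fail, and $V'\ge V-\eta$. The returned policy uses $c(N+\log n)$ operations per slot.*

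*Proof.* Apply Lemma 3 to every shift, and fail if it returns no script for one of them. Let $W$ be the largest of the horizons $W_t$. The policy draws a uniform shift and executes independent scripts for $W$ slots. Each user is ignored with probability at most $\delta$, and $\min(\lambda_i,s_i)$ is concave in $s_i$. Lemmas 2–4 give the guarantees for small $\delta$.

There are at most $(M+1)N$ roles. The clones inside a bundle can be simulated as one arrival source. Each role needs at most $c$ operations per slot, including at the ends of phases. ∎

**Algorithm 1.** The parameters $\theta,\eta,c_1,c_2$ are set in the proof of Theorem 2.

1. Observe the inputs for $cn^7$ slots, and estimate all $\lambda_i$ and $p_{ig}$ by their frequencies.
2. Apply Theorem 1 to the estimates, with targets $q+\theta\epsilon-c_1\eta$ and $P_{\rm avg}+c_1\eta$. Spread the work over further idle slots. Stay idle if it fails or if an estimated RT rate is below $1/(2n)$.
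3. In each later period of $W$ slots, idle with probability $c_2\eta$. Otherwise run the computed policy afresh.
4. Throughout, admit an NRT packet exactly when $Q_i(k)<B_{\max}$, as in [1].

**Theorem 2.** *Fix the radio constants and $\epsilon\in(0,1]$. There is a constant $c$ such that the following holds in the finite-state model of Section II, for any deadlines. Suppose (1) remains feasible when every $q_i$ is raised to $q_i+\epsilon$. Then, for every $B_{\max}>0$, Algorithm 1 satisfies all constraints of (1), keeps $Q_i(k)\le B_{\max}+L$, and achieves*
$$\sum_{i\in\mathcal N_{\rm NR}}\bar R_i\ \ge\ R^*-\epsilon-\frac{cN_{\rm NR}D}{B_{\max}}.\tag{6}$$
*It needs at most $n^c$ start-up slots, $n^c$ memory and $c(N+\log n)$ operations in every slot.*

*Proof.* In this proof, $O(\cdot)$ depends only on $m$, $P_{\max}$ and $P_{\rm avg}$.

*1) A comparison policy.* Let $\theta=\epsilon/(2m)$. Take a policy feasible for $q+\epsilon$, and a feasible policy within $\eta$ of $R^*$. Cut both at a long horizon, and use the first with probability $\theta$. Admissions are bounded by arrivals, and also by offered service plus the final backlog. Since $R^*\le m$, the mixture attains
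$$\big(q+\theta\epsilon-O(\eta),\ P_{\rm avg}+O(\eta),\ R^*-\epsilon/2-O(\eta)\big).\tag{7}$$
Repeat it with a uniformly random time offset, and keep a window of $\lceil D/\eta\rceil$ slots, simulating the past. Discarding the packets that arrived before the window costs at most $\eta$ in each ratio. So (7) is attained with this short horizon.

*2) Estimation.* By Hoeffding's inequality, with probability at least $1-\eta$ all estimates are accurate to $1/(c'n^3)$, for a constant $c'$ as large as we wish. Both horizons, $\lceil D/\eta\rceil$ and $W$, are at most $cn$. On that event, the true and estimated input distributions over either horizon are within $\eta/n$ in total variation. Since RT rates are at least $1/n$, a policy that attains a triple under one distribution attains it to within $O(\eta)$ under the other.

Hence, for a suitable $c_1=O(1)$, Theorem 1 applies with $2n$ in place of $n$. Its output attains (7) on the true inputs. Bad estimates change the expectations by $O(\eta)$. Idling with a suitable $c_2=O(1)$ brings the power down to $P_{\rm avg}$, at a further cost $O(\eta)$. For small $\eta$ the RT constraints hold, and $\sum_i\min(\lambda_i,s_i)$, averaged over the estimates, is at least $R^*-\epsilon$.

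*3) The NRT queues.* Condition on the estimates and fix an NRT user. Put $B=B_{\max}$ and $\Gamma=mLW$. The admission rule gives $Q\le B+L$. Over one period,
$$Q'=Q+X-\rho+u,$$
where $X$ is arriving minus offered bits, $\rho$ counts rejected bits, and $u$ counts unused offered bits. The variable $X$ is independent of $Q$, and $|Q'-Q|,\rho,u\le\Gamma$. Moreover, $\rho>0$ implies $Q\ge B-\Gamma$, and $u>0$ implies $Q\le\Gamma$. With $\tilde Q=B+L-Q$, it follows that
$$Q'^2-Q^2\le2QX-2B\rho+5\Gamma^2,$$
$$\tilde Q'^2-\tilde Q^2\le-2\tilde QX-2Bu+7\Gamma^2.$$
If $\mathbb EX\le0$, the first inequality bounds the long-run mean of $\rho$ by $4\Gamma^2/B$. If $\mathbb EX>0$, the second gives the same bound for $u$. In both cases
$$\bar R_i\ge\min(\lambda_i,s_i)-4m^2LW/B.$$
Summing over users and using $W\le cD$ gives (6). ∎

If (1) is feasible but has no margin, run Algorithm 1 with ratios $q_i-\epsilon$. It meets those ratios and all the other constraints, and (6) still holds.

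## V. Extensions to Continuous Fading Channels

**Theorem 3.** *Let each user's gain have an arbitrary distribution on $[0,\gamma_{\max}]$, with the other assumptions of Theorem 2 unchanged. Then its conclusions hold, except that the algorithm may use peak power $(1+\epsilon)P_{\max}$. The average power limit is still met.*

*Proof.* Choose $g_0=\gamma_{\max}(1+\eta)^{-j_0}$ so small that $T\log(1+P_{\max}g_0)\le\eta L$. Replace gains up to $g_0$ by zero. Round each other gain $\gamma$ up to the nearest $\hat\gamma=\gamma_{\max}(1+\eta)^{-j}$. The number of levels is a constant.

A policy for the true gains gives one for the rounded gains, by drawing $\gamma$ conditionally on $\hat\gamma$. It loses no RT packet and at most $\eta$ NRT packets per slot. Conversely, a policy for the rounded gains has the same rates on the true channel once its powers are multiplied by $\hat\gamma/\gamma\le1+\eta$.

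Both conversions preserve (7), whose hidden constants do not depend on the number of levels. The proof of Theorem 2 now applies, with $\eta\le\epsilon$. ∎

To respect $P_{\max}$ exactly, apply Theorem 3 to the problem with peak power $P_{\max}/(1+\epsilon)$. The margin and $R^*$ then refer to that problem.

## VI. Capacity Region

Theorem 1 also gives an admission test for the region of feasible ratio vectors.

**Corollary 1.** *Fix the radio constants and $\epsilon>0$. For finite-state channels with known rational statistics, one can either certify that (1) is infeasible, or produce a policy that satisfies its constraints with ratios $q_i-\epsilon$. The time is polynomial in $n$ and the input length.*

*Proof.* If (1) is feasible, some finite-horizon policy attains $(q-\eta,P_{\rm avg}+\eta,0)$. Apply Theorem 1 to these targets. Failure certifies infeasibility. Otherwise repeat the returned policy, idle in a fraction $O(\eta)$ of the periods, and use the threshold admission rule. Take $\eta$ small. ∎

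## VII. Conclusions

For independent inputs and fixed radio constants, the one-slot deadline assumption of [1] can be removed in polynomial time. The price is an arbitrarily small feasibility margin and throughput loss, and, for continuous fading, an arbitrarily small excess in peak power. We leave open correlated inputs, and running times that are also polynomial in $1/\epsilon$ and $m$.

## Appendix A: Proof of Lemma 2

We modify the given policy in steps, all on one probability space. A step *costs* $O(\delta)$ if it worsens each delivery ratio, the power and $V$ by at most that much. Throughout, the inputs of a slot remain independent of each other and of the past.

*1) Stationarity and formats.* Repeat the policy with a uniformly random offset, which makes it stationary. Round its powers up to multiples of $\delta P_{\max}$. The RT durations shrink and leave a time $T'\ge\sum_i\mu_i$ for the NRT users. Give all of $T'$ to NRT user $i$ with probability $\mu_i/T'$. With the rounding of formats, this costs $O(\delta)$.

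*2) Shorter delays.* Insert an imaginary slot, with simulated inputs, after every $1/\delta-1$ real slots, again with a uniform offset. Run the policy on the lengthened sequence, and void the transmissions of imaginary packets.

Each real slot is a typical slot of the stationary policy. Imaginary packets arrive at rate $\lambda_i\delta/(1-\delta)$ per real slot, so the cost is $O(\delta)$. A delay $d<D_i$ becomes at most $d-\lfloor\delta d\rfloor\le(1-\delta)D_i+1$. For a long user this is below $D_i'$, because $D_i>\delta b/2$.

*3) Classes.* From now on, record a transmission to a long user at an abundant level as a token together with a job. Apply the four standardization steps, and void the transmissions that they prevent. A packet meets a newly blanked signal during its lifetime with probability at most $J\delta$. It is discarded or overtaken with probability $O(\delta)$.

Serve each clone by its own independent copy of the whole stationary system. The clone *claims* a slot when its copy sends one of its packets. A sole claimant gets the slot, with all other positions void. A slot with several claims is idle, and unclaimed slots are unchanged.

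By stationarity, the claim probabilities sum to at most the clones' total arrival rate, which is at most $\delta$. By independence, each transmission is lost with probability at most $\delta$. The power rises by $O(\delta)$.

*4) Advancing the arrivals.* For each long user, regard the arrival of slot $k+\ell_i$ as having occurred in slot $k$. The independence property is preserved. Each packet is now sent between $1$ and $1+D_i'/\ell_i$ phases after its arrival phase. A class's arrivals in a phase are independent of its earlier arrivals and of all decisions up to the end of that phase.

*5) Spare tokens and truncation.* In each successive group of $1/\delta$ slots, reserve one slot for each usable level, and replace its content by one token of that level. By stationarity this costs $O(\delta)$.

Void the transmissions of packets that cross a frame boundary, or a block boundary for short users. These are at most a fraction $\delta$ of the arrivals. Void those beyond the cap $\kappa$ of a class member or the cap $mW_0/\delta^2$ of a block. By Markov's inequality, these too are at most a fraction $\delta$. Finally, void direct transmissions at repeats. By Lemma 1, this costs a class at most $\delta\nu_e$ packets per frame.

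*6) Block rules.* Give each class member the role of its actual prefix, and condition on the past at the start of a block. Define a block rule by the conditional distribution of each decision, given the block's observations so far and its earlier decisions. New observations are independent of the past, so this rule reproduces the conditional distribution of the outcome. The expected short deliveries, NRT service and power are therefore unchanged, and Lemma 1 applies.

*7) Dense plans.* Take the realized packet flows. Scale down those leaving an arrival phase if their sum exceeds $\lambda_i\ell_i$. The expected loss of value is at most $K_0\sqrt{\nu_i}\le\delta\nu_i$. The planned direct transmissions in phase $r$ are at most $G_r$, so Lemma 1 bounds (3).

*8) Class plans.* Let $\hat\alpha$ count the realized histories. Then $\hat\alpha(\xi,U)=G(\xi,U)$ for $U\ne\emptyset$, so Lemma 1 bounds the first sum in (4). By step 4, $\hat\alpha(\xi,U,a)$ is conditionally binomial with parameters $\hat\alpha(\xi,U)$ and $\pi(a\mid\xi)$. Each term of the second sum therefore has mean at most $\sqrt{N_e}\le N_e/\sqrt M$.

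Round the entries of nonempty histories down to multiples of $\lfloor N_e/M\rfloor$, and move the remainder to the empty history. This gives a plan $\alpha$ with $\|\alpha-\hat\alpha\|_1\le2HN_e/M$, where $H$ is the number of histories.

In each block, match old and new roles with equal prefixes as far as possible. Simulate the signals of unmatched old roles and void their grants. Ignore unmatched new roles. Only the $\bar G(\xi,U)$ change, by at most $JC\kappa\|\alpha-\hat\alpha\|_1$ in total per frame.

All the multipliers of $N_e/M$ and $N_e/\sqrt M$ are bounded before $M$ is chosen. Hence the expected error and loss of value are $O(\delta)\nu_e$.

*9) Tokens.* Steps 7 and 8 only reduce the planned jobs. With the spare tokens, this gives $\tau_g(S)\ge v_g(S)+\delta|S|$ on every sample path. Lemma 1 then bounds (5). ∎

## Appendix B: Proof of Lemma 3

*1) Optimizing over block rules.* Fix the roles and a linear objective on outcomes. For each role and each $u\le m$, the weight of its best legal grant of $u$ positions is the same throughout the block. Rank the roles by this weight, with fixed tie-breaking.

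In a slot, for each level $g$ and each $u$, shortlist the $m$ best roles with signal $g$. Also shortlist the best NRT user at each level. A slot has at most $m$ grants. So a grant to an unlisted role can be moved to an unused listed role without loss.

An optimal rule thus depends only on the slot, the shortlists, the kept short packets with their status, and the levels of those packets' users. These are lists of constant length, so they have at most $n^c$ values. Specifying the shortlists, or the newly kept packets, places a separate condition on each user's input. Their probabilities are therefore explicit products. Backward induction over the $W_0$ slots finds an optimal rule and its mean outcome in polynomial time.

We use the following results [15, Theorems 6.4.9 and 6.5.11]. For rational polyhedra whose vertices or facets have polynomial encoding length, linear optimization and separation are polynomial-time equivalent. Also, a point of such a polytope can be written in polynomial time as a convex combination of vertices returned by the optimizer.

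Our mean outcomes have a common denominator of polynomial length. So we can separate over each block polytope, and implement any rational point of it by a mixture of computed rules.

*2) The linear program.* The $j$-intervals form a tree. For $j\ge1$, the *label* of a $j$-interval lists the plans of all tier-$j$ classes in their frames inside it. Blocks have empty labels. An interval has at most $c$ possible labels.

The *context* $\omega$ of an interval $I$ consists of its label and those of its ancestors. The context of a block determines its roles. There are at most $2W_tc^t$ pairs $(I,\omega)$, which is polynomial in $n$.

Let $\mathbf 1_\omega$ indicate that $I$ has context $\omega$. The variables are:

- $z(I,\omega)=\mathbb E\mathbf 1_\omega$;
- for a $j$-interval, the expectation $f(I,\omega)$ of $\mathbf 1_\omega$ times the plans of the tier-$j$ dense users in $I$;
- for a block, the expectation $x(I,\omega)$ of $\mathbf 1_\omega$ times its mean outcome.

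We require $z\ge0$. Summing $z(I,\omega)$ over the label of $I$ must give the parent's $z$, or $1$ at the root. The vectors $f(I,\omega)$ and $x(I,\omega)$ must lie in $z(I,\omega)$ times their polytopes. Expected values, deliveries, power and service are linear in these variables.

Each term of (3)–(5) has the form $|\Lambda|$ or $\Lambda^+$. It belongs to a frame of some tier $j$, inside a $j$-interval $I$. The quantity $\mathbb E[\Lambda\mathbf 1_\omega]$ is linear in the variables, because the contexts of descendants extend that of $I$. In Definition 2, replace $\mathbb E|\Lambda|$ and $\mathbb E\Lambda^+$ by
$$\sum_\omega\big|\mathbb E[\Lambda\mathbf 1_\omega]\big|\quad\text{and}\quad\sum_\omega\big(\mathbb E[\Lambda\mathbf 1_\omega]\big)^+,\tag{8}$$
and maximize the throughput. With auxiliary variables this is a linear program, and by step 1 it can be solved in polynomial time. By Jensen's inequality, every $c_0$-good random script gives a feasible point with the same throughput.

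*3) Rounding.* Draw the labels from the root downward, with the conditional probabilities given by $z$, independently for different children. Use the dense plans $f/z$, and block rules with mean outcomes $x/z$. All linear quantities keep their values.

Given the context of $I$, a term $\Lambda$ is a constant plus a sum of independent contributions from the children of $I$ inside the frame. Its true cost exceeds (8) by at most the largest conditional standard deviation. A frame of length $F$ contains $F/W_{j-1}>b$ children.

In (3) and (4), a child contributes at most $m\sigma_eW_{j-1}/F$, where $\sigma_e=JCN_e\kappa_e$. The standard deviation is thus at most $m\sigma_e/\sqrt b$, and (2) bounds $\sigma_e/\nu_e$.

In (5), a child contributes at most $c'W_{j-1}$ in absolute value, with $c'=m+4m\kappa/\delta^2$. This follows from (2), since the total arrival rate is at most $2m/\delta$. The standard deviation is at most $c'F/\sqrt b$.

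The number of terms in each error is bounded before $b$ is chosen. So the rounded script is $(c_0+1)$-good.

In any slot we draw at most $t$ labels and one rule from a mixture of polynomial size. We form the shortlists by scanning the users, and look up the decision in a table. This takes $c(N+\log n)$ operations. ∎

## Appendix C: Proof of Lemma 4

Members of a class have the same signal distribution, and roles are assigned before each block starts. Each block therefore has its scripted mean outcome. This proves the claims about short users, NRT users and power. For long users, expectations below include a uniformly random choice of frame.

*1) Dense users.* Rounding and shortages of arrivals reduce the earmarked packets by at most $(J+1)K_0^2+K_0\sqrt{\nu_i}\le\delta\nu_i$ in expectation. The shortage of grants is at most (3) plus $\sum_r|G_r-\bar G_r|$. By Lemma 1, the user sends or releases at least $(q_i-O(\delta))\nu_i$ packets per frame on average.

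*2) Classes.* Let $\hat\alpha(\xi,U)$ and $\hat\alpha(\xi,U,a)$ be the counts realized in a phase, before reassignment. The number of members newly spoiled is at most $\sum|\hat\alpha(\xi,U,a)-\alpha(\xi,U,a)|$. This is at most
$$
\begin{aligned}
&\sum|\hat\alpha(\xi,U,a)-\pi(a\mid\xi)\hat\alpha(\xi,U)|+\sum|\hat\alpha(\xi,U)-\alpha(\xi,U)|\\
&\qquad+\sum|\pi(a\mid\xi)\alpha(\xi,U)-\alpha(\xi,U,a)|.
\end{aligned}
$$
Block rules do not see these arrivals, so each term of the first sum has mean at most $N_e/\sqrt M$.

Exactly $\alpha(\xi)$ members start the phase with prefix $\xi$. The second sum is therefore at most twice its part with $U\ne\emptyset$. In that part, $\hat\alpha$ and $G$ differ in total by at most the number of repeats.

Summing over phases and using (4) and Lemma 1 gives
$$\kappa\,\mathbb E[\text{number spoiled}]=O(\delta)\nu_e.$$
A member that is never spoiled carries out its whole history, and a history has at most $\kappa$ packets. The procedure is symmetric in the members, and the pool does not affect it. So each member sends or releases at least $(q_i-O(\delta))\nu_i$ packets per frame on average.

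*3) The pool.* Fix a long user $i$, a level $g$ abundant for it, and a frame $\Phi$ of length $F=F_i$. Let $\mathcal I$ consist of $i$ and the users before it in the pool order. Let $Z(k)$ count their level-$g$ jobs at the start of slot $k$. Their frames are nested in those of $i$, so $Z=0$ at the start of $\Phi$. Call a slot a *pass* if a level-$g$ token is left after all of $\mathcal I$ has been considered.

A user $l\in\mathcal I$ has at most $\kappa_l$ jobs, and $\beta_l\ge\delta C\kappa_l/F$. If $Z(k)\ge\delta^7F$, the number of ready users with jobs is thus a sum of independent indicators with mean at least $\delta^8C=\delta^{-7}\ge2m$. A pass requires this number to be below $m$. By Chebyshev's inequality, that has probability at most $4\delta^7$. So the number $X$ of passes in $\Phi$ with $Z\ge\delta^7F$ satisfies $\mathbb EX\le4\delta^7F$.

Let $\mathcal E$ be (5) with $\tau_g$ in place of $\bar\tau_g$. By Lemma 1, $\mathbb E\mathcal E=O(\delta^7)F$. Take an interval $I=[k_0,k_1)\subseteq\Phi$ with $\Pi(I)$ passes. Summing over the sections that meet $I$ shows that $\mathcal I$ releases at most
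$$\tau_g(I)+2m\delta^7F-\delta|I|+\mathcal E$$
jobs during $I$. It uses at least $\tau_g(I)-m\Pi(I)$ tokens. Hence
$$Z(k_1)\le Z(k_0)+2m\delta^7F+\mathcal E-\delta|I|+m\Pi(I).\tag{9}$$
Apply (9) from the last slot with $Z<\delta^7F$. That interval has at most $X+1$ passes, so $Z\le4m\delta^7F+\mathcal E+mX$ throughout $\Phi$. Now use this bound for $Z(k_0)$, together with $Z(k_1)\ge0$. For every interval $I\subseteq\Phi$,
$$m\Pi(I)\ge\delta|I|-\Theta,\qquad\Theta=6m\delta^7F+2\mathcal E+mX.$$
Since $\mathbb E\Theta=O(\delta^7)F$, we have $\Theta\le\delta^4F/2$ except with probability $O(\delta^3)$. In that case, every $w_i$ consecutive slots of $\Phi$ contain at least $\delta^4F/(2m)$ passes.

Let $Y$ count the slots of $\Phi$ in which $i$ has a level-$g$ job and a token reaches it. In each such slot it is served with conditional probability $\beta_i$. Thus $\beta_i\mathbb EY\le\kappa_i$, that is, $\mathbb EY\le\delta^{14}F$.

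If a job of $i$ waits $w_i$ slots unserved while $\Theta\le\delta^4F/2$, then $Y\ge\delta^4F/(2m)$. By Markov's inequality and a union bound over levels, some job of $i$ times out with probability $O(\delta^3)$.

The number of arrivals of $i$ in $\Phi$ has second moment at most $\nu_i+\nu_i^2\le3\nu_i^2/\delta$. By the Cauchy–Schwarz inequality, time-outs lose $O(\delta)\nu_i$ packets on average. Jobs dropped at the end of the frame arrived in its last $\delta F$ slots, and lose at most $\delta\nu_i$ more.

*4) The original users.* The coins are independent of the signals shown, so they destroy a fraction $\delta$ of the direct transmissions. Discarding arrivals costs a fraction $O(\delta)$.

The arrival indicators, signals, coins and readiness of a bundle are jointly independent of who owns its packets. Each packet processed successfully therefore belongs to member $i$ with the same probability as an arbitrary arrival of the bundle. Member $i$ supplies such arrivals at rate at least $(1-2\delta)\lambda_i$. Each is overtaken within its lifetime with probability at most $2\delta$. Hence every original long user receives at least $(q_i-O(\delta))\lambda_i$ packets per slot. All of them are on time, by the definition of eligibility. ∎
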